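\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\intr}{\operatorname{int}}

\begin{document}

\begin{center}
{\large\bf Continuity and Solvability of Monotone Preferences on $\R^n$:\\[0.3em]
A Short Proof of the Ghosh--Khan--Uyan{\i}k Equivalence Theorem}\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Ghosh, Khan and Uyan{\i}k consider a complete, transitive, order dense and weakly monotonic relation on a convex, order-bounded subset of $\R^n$. They show that, on the interior, continuity is equivalent to each of six other postulates: Wold, weak Wold, mixture and separate continuity, the Archimedean property, and restricted solvability. This note gives a short, self-contained proof. A single minimal choice turns any discontinuity into a jump along a coordinate line, and that jump violates all six postulates. The proof applies to every open convex subset of the domain and does not use order-boundedness. As in the original proof, order denseness refers to the set from which the postulates draw their points of comparison. An example shows that restricted solvability needs this convention.

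\medskip
\noindent{\it JEL Classification:} C00, D01 \qquad {\it 2020 MSC:} 91B08, 26B05

\noindent{\it Key Words:} monotone preferences, restricted solvability, separate continuity, Archimedean property.

\tableofcontents

\begin{quote}\small
\dots\ to reduce this part of our knowledge to its logical and mathematical essentials.\footnote{Written of the convexity postulate; quoted from Ghosh, Khan and Uyan{\i}k (2026).}
\hfill Koopmans (1957, p.~25)
\end{quote}

\section{Introduction}

Two traditions have their own ways of saying that a preference relation does not jump. Economists ask that certain sets be closed, either in the choice space or, with Herstein and Milnor (1953), in the interval of mixing weights. Measurement theorists, with Krantz, Luce, Suppes and Tversky (1971), ask that certain indifferences have solutions. Ghosh, Khan and Uyan{\i}k (2022), henceforth GKU, join the two. Their Theorem 3, on which all of their applications draw, concerns a complete, transitive, order dense and weakly monotonic relation on a convex, order-bounded set in $\R^n$. It says that seven such postulates coincide on the interior. The purpose of this note is to prove that theorem from the definitions in three short steps.

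The original proof builds a network of implications. GKU's Theorem 1 supplies those that need no monotonicity, several of them quoted from Uyan{\i}k and Khan (2022). Their Theorem 2 passes from separate to full continuity by induction on the dimension, using convergent sequences and nested neighborhoods. A further argument with sequences leads from restricted solvability to separate continuity. The return from the Archimedean property needs one more ingredient, such as the earlier equivalence theorem of Uyan{\i}k and Khan that GKU recall.

Later work has widened the hypotheses. Uyan{\i}k and Khan (2024) characterize openness for separately convex sets. Ghosh, Khan and Uyan{\i}k (2026) obtain equivalences for separately convex preferences, a larger class than the one treated here. They also proceed in stages, with one theorem for the scalar postulates, one for separate and full continuity, and one for graph continuity and solvability.\footnote{For these two papers we rely on their authors' summaries and statements, not on a reading of the proofs.}

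The proof below does without the network. It is routine that continuity implies the other six postulates. For the converse, suppose that $x$ is better than $z$ but is not interior to the set of such points. Among the points $y\le x$ that are better than $z$, take one sharing the fewest coordinates with $x$. It must share at least one, and the slightest decrease in that coordinate makes it no better than $z$. This one configuration violates all six postulates. We need no auxiliary theorem, no induction hypothesis and no implication between two of the six. The only outside fact used is that a continuous image of $[0,1]$ is connected.

The ingredients have antecedents. The idea of moving one coordinate at a time and then filling out a neighborhood by monotonicity goes back to Young (1910) and Kruse and Deely (1969); see Grushka (2018) for functions with values in a linearly ordered set. Our minimal choice is a compressed form of that idea. The derivation of solvability from connectedness is standard; see Wakker (1989, p.~44). The jump we find is a failure of what Ghosh, Khan and Uyan{\i}k (2026) call the separate Archimedean property. What this note contributes is the direct construction of that jump, and its use as a single witness against every postulate.

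Section 2 recalls the definitions and Section 3 states the theorem. Section 4 applies the argument to two neighboring results, and Section 5 concludes. Proofs are in Appendix A, and two examples in Appendix B.

\section{The Background: Seven Postulates}

Let $\succsim$ be a binary relation on $X\subseteq\R^n$, with asymmetric part $\succ$ and symmetric part $\sim$. Write $A_\succsim(z)=\{v\in X: v\succsim z\}$, and define $A_\precsim(z)$, $A_\succ(z)$ and $A_\prec(z)$ in the same way. For vectors, $x\ge y$ means $x_i\ge y_i$ for all $i$, and $x\gg y$ means $x_i>y_i$ for all $i$. The relation is {\it weakly monotonic} if $x\ge y$ implies $x\succsim y$. It is {\it order dense} if, whenever $x\succ y$, some $c\in X$ satisfies $x\succ c\succ y$.

We abbreviate $\lambda x+(1-\lambda)y$ to $x\lambda y$. A {\it coordinate line} is a line parallel to one of the unit vectors $e_1,\dots,e_n$. A {\it curve} is a continuous injective image of $[0,1]$.

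The postulates are stated {\it on} a convex set $U\subseteq X$: the points being moved lie in $U$, while the point of comparison $z$ ranges over $X$. For $U=X$ they are the usual postulates.

\subsection{Continuity Postulates}

\begin{definition}[Continuity, separate continuity]
The relation is {\it continuous on} $S\subseteq X$ if, for every $z\in X$, the sets $A_\succsim(z)\cap S$ and $A_\precsim(z)\cap S$ are closed in $S$, and the sets $A_\succ(z)\cap S$ and $A_\prec(z)\cap S$ are open in $S$. It is {\it separately continuous on} $U$ if it is continuous on $L\cap U$ for every coordinate line $L$.
\end{definition}

\noindent For a complete relation the strict sections are the complements of the weak ones, so the openness and closedness requirements are equivalent.

\begin{definition}[Scalar postulates]
The relation is {\it mixture-continuous on} $U$ if $\{\lambda\in[0,1]: x\lambda y\succsim z\}$ and $\{\lambda\in[0,1]: x\lambda y\precsim z\}$ are closed for all $x,y\in U$ and $z\in X$. It is {\it Archimedean on} $U$ if, for all such points, $x\succ z$ implies $x\lambda y\succ z$ for some $\lambda\in(0,1)$, and $x\prec z$ implies $x\lambda y\prec z$ for some $\lambda\in(0,1)$.
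\end{definition}

\subsection{Solvability Axioms}

The remaining three postulates ask for a point indifferent to $z$. The first two are due to Wold (1943--44) and Wold and Jur\'een (1953).

\begin{definition}[Wold's postulates]
The relation is {\it Wold-continuous on} $U$ if it is order dense and, whenever $x\succ z\succ y$ with $x,y\in U$ and $z\in X$, every curve in $U$ from $x$ to $y$ contains a point indifferent to $z$. It is {\it weakly Wold-continuous on} $U$ if the same holds with the segment from $x$ to $y$ in place of every curve.
\end{definition}

\begin{definition}[Restricted solvability]
The relation satisfies {\it restricted solvability on} $U$ if, whenever $x,y\in U$ lie on a coordinate line $L$ and $x\succsim z\succsim y$ with $z\in X$, some point of $L\cap U$ is indifferent to $z$.\footnote{Here and in weak Wold-continuity one may instead allow the solution to be any point of $X$ on the line. The proof covers both conventions: Step 1 finds a solution on the segment, and Step 3 excludes one on the whole line.}
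\end{definition}

\section{Main Result}

\begin{theorem}\label{main}
Suppose that $\succsim$ is complete, transitive, order dense and weakly monotonic on $X\subseteq\R^n$, and that $U\subseteq X$ is convex and open in $\R^n$. If one of the following holds on $U$, then all do: continuity, Wold-continuity, weak Wold-continuity, mixture-continuity, the Archimedean property, separate continuity, restricted solvability.
\end{theorem}

GKU's Theorem 3 is the case in which $X$ is convex and order-bounded and $U=\intr X$. Figure 1 shows the whole structure of the proof.

\begin{figure}[ht]
\[
\begin{array}{rcccl}
\text{continuity} & & \xrightarrow{\ \text{Step 1}\ } & & \text{the other six hold}\\[0.7em]
\text{discontinuity} & \xrightarrow{\ \text{Step 2}\ } & \text{coordinate jump} & \xrightarrow{\ \text{Step 3}\ } & \text{the other six fail}
\end{array}
\]
\caption{The three steps}
\end{figure}

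\begin{remark}
GKU's phrase ``on $\intr X$'' has two natural meanings, and Theorem \ref{main} covers both. In the first, points of comparison range over $X$, as they do in GKU's Definition 1 and in their proof. This is the case just described. In the second, hypotheses and postulates alike refer to the restriction of $\succsim$ to $\intr X$. This is Theorem \ref{main} with $\intr X$ in the roles of both $X$ and $U$.

The two meanings cannot be mixed. If order denseness is assumed only on $X$ while points of comparison are confined to $\intr X$, restricted solvability no longer implies continuity (Example \ref{ex:mixed}). The other six postulates remain equivalent even then, by the next remark.
\end{remark}

\begin{remark}
When $X=U$, the six postulates other than restricted solvability are equivalent without the hypothesis of order denseness. Among these six, the proof uses it only for Wold's two postulates, which include it by definition. It therefore suffices to see that continuity implies it. If $x\succ y$ with nothing strictly between, then $A_\succsim(x)$ and $A_\precsim(y)$ would partition the connected set $U$ into two nonempty closed sets.
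\end{remark}

\section{Two Selective Applications}

The minimal choice in Step 2 yields two further results in a few lines each. Neither is used in proving Theorem \ref{main}, and we claim no novelty for the statements.

\subsection{Wold's (1943) consumption set, boundary included}

The results of Wold and Aumann to which GKU apply their theorem are set on the closed orthant $\R^n_+$. GKU show by example that the equivalence can fail at the boundary of a general convex set. It does not fail on a product of intervals.

\begin{proposition}\label{box}
Theorem \ref{main} remains true if $U\subseteq X$, instead of being open, is a product of $n$ intervals of any kind. In particular, it holds for $X=U=\R^n_+$.
\end{proposition}

\subsection{Young's (1910) theorem for relations}

Call $\succsim$ {\it weakly monotonic in coordinate} $i$ if $x+te_i\succsim x$ whenever $t>0$ and both points lie in $X$. With $U=\intr X$, the next result gives GKU's Theorem 2, including their observation that completeness is not needed.

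\begin{proposition}\label{young}
Suppose that $\succsim$ is transitive on $X\subseteq\R^n$ and weakly monotonic in $n-1$ of the coordinates, and that $U\subseteq X$ is convex and open in $\R^n$. Then separate continuity on $U$ and continuity on $U$ are equivalent.
\end{proposition}

\section{Concluding Remark}

The proof shows what each hypothesis is for. Monotonicity places a discontinuity on a coordinate line and keeps that line from reaching the levels it skips. Order denseness supplies a skipped level. Finite dimension makes the count of shared coordinates finite and the orthant above a point open. Without it the equivalence fails (Example \ref{ex:inf}). GKU's Theorems 1 and 4, which concern arbitrary index sets, are neither used nor reproved here.

\appendix

\section{Proofs of the Results}

\begin{proof}[Proof of Theorem \ref{main}]
{\bf Step 1: continuity implies the other six postulates.} Restricting the sections to a coordinate line gives separate continuity. Their preimages under $\lambda\mapsto x\lambda y$ give mixture-continuity. They also give the Archimedean property, since an open subset of $[0,1]$ that contains $1$ meets $(0,1)$.

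Now let $x\succsim z\succsim y$, and let $K\subseteq U$ be a segment or curve from $x$ to $y$. The sets $K\cap A_\succsim(z)$ and $K\cap A_\precsim(z)$ are nonempty and closed in $K$, and they cover $K$ by completeness. Since $K$ is connected they have a common point, which is indifferent to $z$. This gives restricted solvability and both of Wold's postulates.

\medskip
\noindent{\bf Step 2: a discontinuity produces a jump.} Suppose continuity fails on $U$. By completeness, some strict section meets $U$ in a set that is not open. We may take it to be an upper section. Indeed, passing to $-X$, $-U$ and the relation defined by $-a\succsim' -b\iff b\succsim a$ exchanges upper and lower sections, and preserves the hypotheses and the truth or falsity of each postulate. So, for some $z\in X$, the set $A=\{v\in U: v\succ z\}$ contains a point $x$ that is not interior to it.

Among the points $y\in A$ with $y\le x$, of which $x$ is one, {\it choose one that shares the fewest coordinates with $x$}. Then $y_i=x_i$ for some $i$. Otherwise $\{v\in U: v\gg y\}$ would be an open neighborhood of $x$, and it would lie in $A$ because $v\succsim y\succ z$ there.

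Since $U$ is open, it contains $w=y-\varepsilon e_i$ for some $\varepsilon>0$. For $\lambda\in[0,1)$ the point $y\lambda w$ lies in $U$, is $\le x$, and shares fewer coordinates with $x$ than $y$ does. So it is not in $A$, and
\begin{equation}\label{jump}
y\succ z\succsim y\lambda w\qquad\text{for all }\lambda\in[0,1).
\end{equation}

\noindent{\bf Step 3: the jump violates the other six postulates.} As it stands, \eqref{jump} is a failure of the Archimedean property. It also says that $\{\lambda\in[0,1]: y\lambda w\precsim z\}=[0,1)$, which is not closed. So mixture-continuity fails, and so does separate continuity, because the line $L$ through $y$ and $w$ is a coordinate line.

By order denseness, choose $c\in X$ with $y\succ c\succ z$. Then $y\succ c\succ w$, by \eqref{jump} with $\lambda=0$. Every $v\in L\cap X$ satisfies either $v\ge y$, or $v\le y\lambda w$ for some $\lambda\in[0,1)$. In the first case $v\succsim y\succ c$, and in the second $v\precsim z\prec c$. No point of $L\cap X$ is therefore indifferent to $c$, and restricted solvability and both of Wold's postulates fail.
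\end{proof}

\begin{proof}[Proof of Proposition \ref{box}]
Repeat the proof above in the relative topology of $U$. Openness of $U$ was used only to find a shared coordinate of $y$ that can be lowered within $U$. Suppose there is none. Then, for each shared coordinate $i$, the number $y_i$ is the least element of the $i$th interval. Hence
\[
\{v\in U: v_j>y_j\text{ for every $j$ with }y_j<x_j\}
\]
is a neighborhood of $x$ in $U$ consisting of points $v\ge y$. It lies in $A$, contrary to the choice of $x$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{young}]
Continuity gives separate continuity by restriction. For the converse, let the monotonic coordinates be $1,\dots,n-1$, and let $A$ be either $U\cap A_\succ(z)$ or $U\setminus A_\precsim(z)$. By the reflection in Step 2, it suffices to show that $A$ is open.

Fix $x\in A$ and a product $B$ of open intervals with $x\in B\subseteq U$. By separate continuity, $A\cap B$ meets each coordinate line in an open subset of that line. Among the points $y\in A\cap B$ with $y\le x$ and $y_n=x_n$, choose one sharing the fewest coordinates with $x$. Any coordinate of $y$ can be lowered slightly within $A\cap B$, so $y_i<x_i$ for all $i<n$. Therefore
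\[
\{v\in B: v_i>y_i\text{ for all }i<n,\ \text{and }(y_1,\dots,y_{n-1},v_n)\in A\cap B\}
\]
is an open neighborhood of $x$. Each of its points is reached from a point of $A$ by raising the first $n-1$ coordinates in turn within $B$. By monotonicity and transitivity, it lies in $A$.
\end{proof}

\section{Examples}

The first example shows that restricted solvability must be allowed to use the points that order denseness supplies.

\begin{example}\label{ex:mixed}
On the convex, order-bounded set $X=[-1,1]\times[0,1]$, let $\succsim$ be represented by
\[
u(x)=\begin{cases}0 & \text{if }x_1\le 0,\\ x_1 & \text{if }x_1>0\text{ and }x_2=0,\\ 1 & \text{if }x_1>0\text{ and }x_2>0.\end{cases}
\]
The function $u$ is nondecreasing with range $[0,1]$, so $\succsim$ is complete, transitive, weakly monotonic and order dense. Its restriction to $\intr X$ is discontinuous along $x_1=0$. That restriction has only two indifference classes, so $x\succsim z\succsim y$ with all three points interior forces $z\sim x$ or $z\sim y$. Restricted solvability thus holds for interior points of comparison. It fails for $z=(1/2,0)$, in agreement with Theorem \ref{main}.
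\end{example}

The second example shows that the number of coordinates must be finite.

\begin{example}\label{ex:inf}
Rank the bounded real sequences lexicographically by the pair $(\limsup_k x_k,\ \liminf_k x_k)$. This relation is complete, transitive and weakly monotonic. It is order dense, because the attainable pairs form the convex set $\{(a,b):a\ge b\}$, and the midpoint of two distinct pairs lies strictly between them. All points of a coordinate line are indifferent, so separate continuity and restricted solvability hold. But $x=(1,1,1,\dots)\succ z=(1,0,1,0,\dots)$, while $x\lambda 0\prec z$ for every $\lambda\in(0,1)$. The Archimedean property fails.
\end{example}

\section{Bibliography}

\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Ghosh, A., M. A. Khan and M. Uyan{\i}k (2022): ``Continuity postulates and solvability axioms in economic theory and in mathematical psychology: a consolidation of the theory of individual choice,'' {\it Theory and Decision} 94, 189--210; arXiv:2202.08415.

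Ghosh, A., M. A. Khan and M. Uyan{\i}k (2026): ``On continuity of separately convex preferences and correspondences,'' arXiv:2310.00531, version of December 2026.

Grushka, Ya. I. (2018): ``On monotonous separately continuous functions,'' arXiv:1801.03538.

Herstein, I. N. and J. Milnor (1953): ``An axiomatic approach to measurable utility,'' {\it Econometrica} 21, 291--297.

Koopmans, T. C. (1957): {\it Three Essays on the State of Economic Science}. McGraw-Hill.

Krantz, D. H., R. D. Luce, P. Suppes and A. Tversky (1971): {\it Foundations of Measurement}, Vol.~I. Academic Press.

Kruse, R. L. and J. J. Deely (1969): ``Joint continuity of monotonic functions,'' {\it American Mathematical Monthly} 76, 74--76.

Uyan{\i}k, M. and M. A. Khan (2022): ``The continuity postulate in economic theory: a deconstruction and an integration,'' {\it Journal of Mathematical Economics} 101; arXiv:2108.11736.

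Uyan{\i}k, M. and M. A. Khan (2024): ``On separate continuity and separate convexity: a synthetic treatment for functions and sets,'' {\it Bulletin of the Australian Mathematical Society} 109, 541--551.

Wakker, P. P. (1989): {\it Additive Representations of Preferences}. Kluwer.

Wold, H. (1943--44): ``A synthesis of pure demand analysis, I--III,'' {\it Skandinavisk Aktuarietidskrift} 26 and 27.

Wold, H. and L. Jur\'een (1953): {\it Demand Analysis}. Wiley.

Young, W. H. (1910): ``A note on monotone functions,'' {\it Quarterly Journal of Pure and Applied Mathematics} 41, 79--87.

\endgroup
\end{document}
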